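\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\begin{document}

\title{Learning Read-Once Functions over Arbitrary Bases\\
Using Subcube Identity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact identification of read-once functions over an arbitrary, possibly infinite, Boolean basis containing the constants. We prove that with membership, equivalence and subcube identity queries this problem reduces in polynomial time to identification of a single gate. The reduction and its overhead do not depend on the basis. Two exponential lower bounds show that neither subcube identity queries nor proper equivalence queries can be removed from this statement. For bases of threshold functions, we show that equivalence queries are unnecessary, and determine the number of membership and subcube identity queries up to a fixed polynomial factor. These results solve two of the three open problems of Chistikov and Voronenko.
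\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a black box computes a Boolean function $f$ of $n$ variables. We know that the box contains a tree of components from a given set $\B$, and that each variable enters the tree at most once. Three kinds of questions may be asked:
\begin{itemize}
\item[(i)] what is the value of $f$ on a given input?
\item[(ii)] is $f$ constant on a given subcube?
\item[(iii)] is $f$ equal to a given function, and if not, where do they differ?
\end{itemize}
To identify $f$, one must at least be able to identify a box with a single component. Is anything more needed? The wiring of the tree is hidden, and a component may influence the output on an exponentially small fraction of inputs. Known algorithms overcome these difficulties for particular components, such as symmetric functions or functions of bounded fan-in, by using their specific properties.

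We prove that nothing more is needed, whatever the components are. Questions of type (ii), the \emph{subcube identity queries} of Chistikov and Voronenko~\cite{cv}, are what makes this possible. Definitions are collected in section~\ref{s:pre}, and earlier results in section~\ref{s:known}.

In subsection~\ref{ss:conflict}, we show how subcube identity queries turn any failure of a conjectured decomposition of $f$ into a true statement about all its decompositions. In subsection~\ref{ss:main}, this leads to our main result, Theorem~\ref{th:main}: if single gates can be identified with $q$ queries, then read-once functions can be identified with $O(n^5q)$ queries. Polynomial running time is preserved.

In subsection~\ref{ss:lower}, we construct two bases. The first shows that the theorem fails without questions of type (ii), when hypotheses must be read-once over $\B$. This solves the first open problem of~\cite{cv}. The second shows that the theorem fails without questions of type (iii), even for monotone functions.

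The third open problem of~\cite{cv} asks which infinite bases of monotone threshold functions admit polynomial identification with questions of types (i) and (ii). In subsection~\ref{ss:border}, we solve it for threshold functions with weights of any sign. Up to a polynomial factor, the complexity equals the length of checking tests for single monotone gates. We also show that many growth rates between polynomial and exponential occur.

\section{Preliminaries}
\label{s:pre}

\subsection{Basic definitions}

A \emph{basis} $\B$ is a set of Boolean functions. Throughout the paper, bases contain the constants $0$ and $1$. A function is \emph{read-once over $\B$} if it has a formula over $\B$ in which no variable is repeated. Functions may have fictitious variables. We denote the set of variables by $X$, put $n=|X|$, and identify variables with their indices. All constants in $O(\cdot)$ in our results are absolute.

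A \emph{projection} of $f$ is obtained by fixing some variables, that is, by restricting $f$ to a subcube. An \emph{edge of $f$ for $i$} is a pair of inputs that differ only in variable $i$ and on which $f$ takes different values.

Let $A\subseteq X$. An assignment $b$ to $X\setminus A$ is a \emph{context} for $A$, and the projection $f_b$ is the corresponding \emph{column}. The set $A$ is a \emph{module} of $f$ if
\[
f(x)=G\bigl(h(x_A),x_{X\setminus A}\bigr)
\]
for some Boolean functions $G$ and $h$. Equivalently, any two non-constant columns are equal or complementary. Two facts follow directly from the definition. The variables of a subformula of a read-once formula for $f$ form a module of $f$. If $M$ is a module of $f$ and $f'$ is a projection with variables $X'$, then $M\cap X'$ is a module of $f'$. A function of $n\ge3$ variables is \emph{prime} if it has no module $A$ with $1<|A|<n$.

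\subsection{The problem of exact identification}
\label{ss:exact}

A deterministic algorithm has to determine a \emph{target} $f$ from a known class. Questions (i), (ii) and (iii) are called \emph{membership}, \emph{subcube identity} and \emph{equivalence} queries. The answer to an equivalence query is ``yes'' or a counterexample. Such a query is \emph{proper} if its hypothesis is read-once over $\B$. Unless time is mentioned, complexity means the worst-case number of queries.

If $f$ is monotone, a subcube identity query can be answered by membership queries to the lowest and highest points of the subcube. For any $f$, the answer ``not constant'' leads to two points with different values after $O(n)$ further queries: split the subcube in two and pass to a non-constant half, until both halves are constant.

A \emph{checking test} for $F$ relative to a class $\K$ is a set of membership and subcube identity queries whose answers distinguish $F$ from every other function in $\K$ of the same variables. A \emph{point test} is a checking test with membership queries only.

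\section{Learning read-once functions}
\label{s:known}

\subsection{Membership and equivalence queries}

This model is due to Angluin~\cite{ang}. Polynomial algorithms were found for the basis $\{\land,\lor,\neg\}$ by Angluin, Hellerstein and Karpinski~\cite{ahk}, and for symmetric threshold gates by Bshouty, Hancock, Hellerstein and Karpinski~\cite{bhhk}. The result closest to our main theorem is the following one.

\begin{known}[Bshouty, Hancock and Hellerstein~\cite{bhh}]
For every fixed $l$, read-once functions over the functions of fan-in at most $l$ and all symmetric functions are identifiable in polynomial time with membership and equivalence queries.
\end{known}

The same paper shows, under technical conditions on $\B$, how to add gates of bounded fan-in to an algorithm that already learns read-once formulae over $\B$. Our reduction starts from an algorithm for single gates and imposes no conditions on them. Hancock, Golea and Marchand~\cite{hgm} learn read-once networks of weighted threshold gates approximately, from random examples and membership queries.

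We use two familiar devices from this literature. One is contraction of a bottom gate to a single variable. The other is gradual discovery of essential variables from counterexamples~\cite{bhl,bhhk}.

\subsection{Subcube identity queries and checking}

Queries about constancy on a subcube appear in Voronenko's note~\cite{vor}. Chistikov and Voronenko~\cite{cv} used them, together with checking tests, to model equivalence queries over finite bases; see also~\cite{ch11}. Their result depended on a conjecture that was later proved by Chistikov~\cite{ch12}.

\begin{known}[\cite{cv,ch12}]
Over a basis of fixed maximum fan-in $l$, read-once functions are identifiable with $O(n^{l+2})$ membership and subcube identity queries. Over the basis of all monotone threshold functions, at least $\binom{n}{\lfloor n/2\rfloor}$ such queries are necessary.
\end{known}

We also need a connection between checking and learning that goes back to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins~\cite{hprw}. We include a proof of the quantitative form used below.

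\begin{known}
\label{k:halving}
Let $\K$ be closed under projections. Suppose that each of its functions of at most $n$ variables has a point test of size at most $t\ge1$ relative to $\K$. If $\K$ contains $N$ functions of variables $X$, these can be identified with $O(t\log N)$ membership queries.
\end{known}

\begin{proof}
Let $V$ be the set of remaining candidates, $|V|\ge2$, and let $\varphi$ be their pointwise majority. Denote by $\rho(Q)$ the fraction of $V$ that differs from $\varphi$ somewhere on a subcube $Q$. For the whole cube, $\rho\ge1/2$. Take a minimal $Q$ with $\rho(Q)\ge1/2$. If $Q$ is not a point, both its halves have $\rho<1/2$. Then $\rho(Q)<1$, so $\varphi|_Q$ belongs to $\K$ and has a test of at most $t$ points. In either case there is a point where at least $|V|/(2t)$ candidates disagree with the majority. Either answer at that point removes at least this many candidates.
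\end{proof}

\subsection{Decomposition of Boolean functions}

The structure of modules was described by Ashenhurst~\cite{ash} and Kuznetsov~\cite{kuz}; see~\cite{mr} for a general account.

\begin{known}
\label{k:tree}
Let $F$ depend on all its variables $X$, where $|X|\ge2$.
\begin{enumerate}
\item[\textup{(a)}] The union of two intersecting modules of $F$ is a module.
\item[\textup{(b)}] Let $F$ be monotone. For a non-empty module $M$, denote its unique non-constant column by $F_M$. There is a rooted tree with leaves $X$, whose vertices we identify with their sets of leaves, with the following properties. Each internal vertex $v$ has at least two children, and $F_v$ is the conjunction, the disjunction or a prime function of their functions. Adjacent vertices are not both of type $\land$ or both of type $\lor$. The non-empty modules are exactly the vertices and the non-empty unions of children of one vertex of type $\land$ or $\lor$.
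\end{enumerate}
\end{known}

\section{From gates to formulae}

\subsection{Definition and problem setting}

A \emph{gate over $\B$} is a function obtained from a member of $\B$, or from the identity function, by substituting constants and distinct variables for its arguments. Fictitious variables may be added. If $\B$ contains a non-monotone function, then negation is read-once over $\B$, and we also allow negations on the inputs and the output of a gate.

Gates are read-once over $\B$, and projections of gates are gates. Identification of gates is thus a special case of identification of read-once functions. Our goal is a reduction in the opposite direction. We assume $n\ge2$.

\subsection{Extracting information about modules}
\label{ss:conflict}

In this subsection $f$ is an arbitrary Boolean function. A \emph{conflict} for $A\subseteq X$ consists of contexts $b,b'$ and assignments $a,a'$ to $A$ such that
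\[
f_b\text{ is non-constant},\qquad f_b(a)=f_b(a'),\qquad f_{b'}(a)\ne f_{b'}(a').
\]
A conflict exists iff $A$ is not a module. It shows that a module containing $A$ contains some variable on which $b$ and $b'$ differ, but does not say which. One cannot simply walk from $b$ to $b'$ and watch the column change, because all intermediate columns may be constant. The following lemma is the key to our results.

\begin{lemma}[conflict lemma]
\label{l:conflict}
Given a conflict for $A$, one can find a variable $k\notin A$ that belongs to every module of $f$ containing $A$. This takes polynomial time and $O(n^2)$ membership and subcube identity queries.
\end{lemma}

\begin{proof}
For a context $d$ and a set $S\subseteq X\setminus A$, let $d^S$ be $d$ with the variables of $S$ flipped. We first define how to \emph{advance} a context $d$ whose column is a constant $c$.

Let $S$ initially consist of all variables on which $d$ and $b'$ differ. Consider the subcube in which $A\cup S$ is free and the other variables are fixed as in $d$. The function $f$ is non-constant there, since $f_{b'}$ is non-constant. Examine the elements of $S$ in turn, and remove an element whenever $f$ stays non-constant on the resulting subcube. This takes at most $n$ queries. The final set $S$ is non-empty and satisfies
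\begin{equation}
\label{e:min}
f_{d^S}\not\equiv c,\qquad f_{d^T}\equiv c\quad\text{for all }T\subsetneq S.
\end{equation}
Advancing means replacing $d$ with $d^S$.

The algorithm chooses a variable $k$ on which $b$ and $b'$ differ, puts $d=b^{\{k\}}$, and advances $d$ as long as its column is constant. If then $f_d(a)\ne f_d(a')$, it outputs $k$. Otherwise it replaces $b$ with $d$, which again gives a conflict, and repeats. Every move reduces the distance to $b'$, so the algorithm stops after $O(n^2)$ queries.

Suppose that it outputs $k$, but some module $M\supseteq A$ does not contain $k$. Consider the last repetition. Write $f=G(h(x_M),x_{X\setminus M})$, and let $h_0$ be the function of $x_A$ obtained from $h$ by fixing $M\setminus A$ as in $b$. Since $f_b$ is non-constant, so is $h_0$.

We claim that $d$ always agrees with $b$ on $M\setminus A$. This holds initially, because $k\notin M$. Assume it holds before an advance, and that the set $S$ of this advance meets $M$. For $T=S\setminus M$, condition~\eqref{e:min} gives
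\[
G\bigl(h_0,(d^T)_{X\setminus M}\bigr)\equiv c.
\]
As $h_0$ takes both values, $G(z,(d^T)_{X\setminus M})=c$ for $z=0,1$. But $d^S$ and $d^T$ agree outside $M$. Hence $f_{d^S}\equiv c$, contrary to~\eqref{e:min}. This proves the claim.

The final column $f_d$ is therefore a non-constant function of $h_0$, just as $f_b$ is. These two columns are equal or complementary, so $f_d(a)=f_d(a')$. This contradicts the output condition.
\end{proof}

\begin{cor}
\label{c:cert}
For every function $F$ that depends on all its $n$ variables, there is a set of $O(n^5)$ membership and subcube identity queries with the following property. If a function $f$ gives the same answers as $F$, then every module of $f$ is a module of $F$.
\end{cor}

\begin{proof}
For each pair $i\ne j$, start with $A=\{i,j\}$. While $A$ is not a module of $F$, choose a conflict, confirm it with five queries, and add to $A$ the variable found by Lemma~\ref{l:conflict}. We end with a module $C_{ij}$ of $F$. Collect all the queries made. If $f$ answers them as $F$ does, the lemma applies to $f$ with the same outputs. So a module $M$ of $f$ containing $i$ and $j$ contains $C_{ij}$. If $|M|\ge2$, fix $i\in M$. Then $M$ is the union of the sets $C_{ij}$ over $j\in M\setminus\{i\}$, and Theorem~\ref{k:tree}(a) applies.
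\end{proof}

In particular, every prime function has a proof of primality consisting of polynomially many queries.

\subsection{The reduction for arbitrary bases}
\label{ss:main}

Our algorithms keep a set $Y\subseteq X$, initially empty. Let $f^0$ be the projection of $f$ in which all variables outside $Y$ are $0$. For each $i\in Y$, an edge of $f^0$ for $i$ is stored.

Given $x$ with $f(x)\ne f^0(x_Y)$, one can \emph{enlarge} $Y$ with $O(n^2)$ membership queries. Change ones of $x$ outside $Y$ to zeros, one at a time, while this is possible without changing $f(x)$. At least one such one remains. Each remaining one gives an edge, and we add all these variables to $Y$.

A \emph{scheme} for $f$ is a read-once formula with at most $n$ nodes, each labeled with a projection of $f$ or its negation. The projections are specified by partial assignments. Thus membership and subcube identity queries to a label are queries to $f$, and a scheme can be evaluated with at most $n$ membership queries.

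\begin{lemma}[scheme lemma]
\label{l:scheme}
There is a polynomial-time algorithm that proposes a scheme for an unknown function $f$, and proposes a new one whenever it receives an input on which its current scheme differs from $f$. In total it proposes at most $n^3$ schemes and makes $O(n^5)$ membership and subcube identity queries. If $f$ is read-once over $\B$, all labels of all proposed schemes are gates over $\B$.
\end{lemma}

\begin{proof}
Besides $Y$ and its edges, the algorithm stores \emph{rules} $\{i,j\}\to k$, where $i,j,k$ are distinct. Every stored rule will be \emph{valid}: each module of $f$ containing $i$ and $j$ contains $k$. Initially there are no rules. Whenever $Y$ or the set of rules grows, the construction below starts again.

\emph{Construction.} We build projections $f^0,f^1,\ldots$ with variables $Y=Y_0\supset Y_1\supset\cdots$, together with an edge of $f^s$ for every variable of $Y_s$. Suppose $|Y_s|\ge2$. Call $A\subseteq Y_s$ \emph{closed} if $k\in A$ for every stored rule $\{i,j\}\to k$ with $i,j\in A$ and $k\in Y_s$. Choose a smallest closed set $A$ with $|A|\ge2$. It can be found by computing the closures of all pairs. For a module $M$ of $f$, the set $M\cap A$ is closed. Therefore
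\begin{equation}
\label{e:tight}
|M\cap A|\le1\quad\text{or}\quad A\subseteq M.
\end{equation}

Choose $r\in A$ and write its edge as $(a^0,b),(a^1,b)$, where $a^\sigma$ is an assignment to $A$ with $x_r=\sigma$. Put
\[
h_s(x_A)=f^s(x_A,b)\oplus f^s(a^0,b),
\]
so that $h_s(a^\sigma)=\sigma$. Obtain $f^{s+1}$ from $f^s$ by fixing $A\setminus\{r\}$ as in $a^0$. Let $\pi_s$ map inputs of $f^s$ to inputs of $f^{s+1}$ by replacing $x_A$ with $x_r=h_s(x_A)$. Check the equality
\begin{equation}
\label{e:step}
f^s(x)=f^{s+1}(\pi_s(x))
\end{equation}
at both ends of the edge for each variable of $Y_{s+1}$. If all checks succeed, the images of these edges are edges of $f^{s+1}$ for the same variables, and we continue. When $|Y_m|\le1$, we propose the scheme
\[
f^m\bigl(\pi_{m-1}(\cdots\pi_0(x_Y)\cdots)\bigr),
\]
whose labels are $h_0,\ldots,h_{m-1}$ and $f^m$.

\emph{Failures.} Suppose that~\eqref{e:step} fails at $x=(a,b')$, where $a=x_A$. Put $a'=a^{h_s(a)}$. Then $b,b',a,a'$ form a conflict for $A$ in $f^s$. Lemma~\ref{l:conflict} gives $k\in Y_s\setminus A$ lying in every module of $f^s$ that contains $A$. Store the rule $\{i,j\}\to k$ for some distinct $i,j\in A$. It is new, because $A$ is closed. It is also valid. Indeed, a module $M$ of $f$ containing $i,j$ contains $A$ by~\eqref{e:tight}, and $M\cap Y_s$ is a module of $f^s$.

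Now suppose we receive an input $x$ on which the scheme differs from $f$. If $f(x)\ne f^0(x_Y)$, we enlarge $Y$. Otherwise~\eqref{e:step} fails at one of $x_Y,\pi_0(x_Y),\ldots$, and we obtain a new rule.

There are at most $n+(n-2)\binom n2<n^3$ restarts, and $O(n^2)$ queries are made between consecutive ones.

\emph{Labels.} Take a read-once formula for $f$ over $\B$, and a set $A$ chosen in the construction. The variables of $A$ are essential, so they occur in the formula. Let $\beta(\Phi_1,\ldots,\Phi_p)$ be the smallest subformula containing them all. By~\eqref{e:tight}, each $\Phi_i$ contains at most one of them. Once all variables outside $A$ are fixed, each $\Phi_i$ becomes a literal or a constant, and the part above $\beta$ becomes a unary function. Hence $h_s$ is a gate. If $\B$ is monotone, no negations arise here, since then $f^s(a^0,b)=0$. The last label $f^m$ has at most one variable and is also a gate.
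\end{proof}

Note that the labels are gates even when the scheme is wrong. An algorithm for gates will therefore never be run on a target outside its class.

\begin{theorem}
\label{th:main}
Let $\B$ be any basis. Suppose an algorithm $\A$ identifies gates over $\B$ of at most $n$ variables with at most $q\ge1$ membership, subcube identity and equivalence queries. Then read-once functions of $n$ variables over $\B$ can be identified with $O(n^5q)$ such queries. Moreover:
\begin{enumerate}
\item[\textup{(a)}] if the equivalence queries of $\A$ are proper, so are those of the new algorithm;
\item[\textup{(b)}] if $\A$ runs in time $\tau$ and represents functions by circuits, the new algorithm runs in time polynomial in $n$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run the algorithm of Lemma~\ref{l:scheme}. For each proposed scheme, start a fresh copy of $\A$ on every label. Run each copy until it stops or asks an equivalence query. Replace each label with the output or pending hypothesis of its copy, and submit the resulting function $H$ as an equivalence query. If the answer is ``yes'', stop.

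Given a counterexample $x$, evaluate the scheme on $x$ with membership queries. This reveals the input and the output of each node. If the hypothesis for some node is wrong on its input, the corresponding copy is waiting for a counterexample. Give it this input, resume it, and form a new $H$. Otherwise the scheme takes the value $H(x)\ne f(x)$, and we pass $x$ to the algorithm of Lemma~\ref{l:scheme}.

For one scheme, the copies make at most $nq$ queries. We ask at most $nq+1$ equivalence queries, each followed by at most $n$ membership queries. The total is $n^3\cdot O(n^2q)+O(n^5)$. Substituting read-once functions for the labels gives a read-once function, which proves~(a). All the steps take polynomial time, which proves~(b).
\end{proof}

For example, Bshouty~\cite{bsh} showed that decision trees with $s$ leaves are identifiable in time polynomial in $n$ and $s$, with membership and (improper) equivalence queries. Projections and negations do not increase the number of leaves.

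\begin{cor}
Read-once formulae whose gates are arbitrary decision trees with at most $s$ leaves are identifiable with the three types of queries in time polynomial in $n$ and $s$. In particular, arbitrary gates of fan-in $O(\log n)$ can be handled in polynomial time.
\end{cor}

The theorem also shows exactly what is missing in the two weaker models.

\begin{cor}
\label{c:models}
Let $\B$ be any basis.
\begin{enumerate}
\item[\textup{(a)}] Read-once functions over $\B$ are identifiable with polynomially many membership and proper equivalence queries iff gates are, and a subcube identity query to a read-once target can be modeled with polynomially many such queries.
\item[\textup{(b)}] They are identifiable with polynomially many membership and subcube identity queries iff gates are, and read-once functions over $\B$ have checking tests of polynomial size relative to their class.
\end{enumerate}
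\end{cor}

\begin{proof}
The conditions are necessary. After identification any query can be answered, and the queries made on a target form a checking test for it. For sufficiency, model the missing type of queries in Theorem~\ref{th:main}. In~(b), an equivalence query is modeled by a test for its hypothesis. A discrepancy yields a counterexample after $O(n)$ more queries, as in subsection~\ref{ss:exact}.
\end{proof}

\subsection{Lower bounds for two infinite bases}
\label{ss:lower}

We now show that neither additional condition in Corollary~\ref{c:models} is automatic. Let
\[
E_k=x_1\cdots x_k\lor\bar x_1\cdots\bar x_k,\qquad
\B_1=\{0,1,\neg,\land\}\cup\{E_k: k\ge3\text{ odd}\}.
\]
The functions $E_k$ were used in~\cite{cfv} for lower bounds on certificates over finite bases.

\begin{theorem}
\label{th:nosq}
Gates over $\B_1$ are identifiable with $O(n)$ membership and proper equivalence queries. For $n=2k$ with $k\ge3$ odd, read-once functions over $\B_1$ require at least $\frac12\binom nk-1$ such queries.
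\end{theorem}

\begin{proof}
Up to negation, a non-constant gate is the indicator of a condition $x_S=a_S$, or of a condition $x_S\in\{a_S,\bar a_S\}$ with $|S|\ge3$ odd. Equivalence queries for the two constants give a true point and a false point. One of them satisfies the condition, and at that point $S$ is the set of variables whose flips change the value. After querying the neighbors of both points, at most four candidate gates remain. We try them in turn.

For $1<|A|<n$, the columns of $E_n$ in the all-zero and all-one contexts are non-constant, and are neither equal nor complementary. Thus $E_n$ is prime, and it could be read-once over $\B_1$ only by being a gate. For even $n\ge6$ it is not a gate, by the description above.

An adversary can therefore answer all queries according to $E_n$, giving a counterexample to every proper hypothesis. Each answer commits it to one value of $E_n$. For each partition of $X$ into halves $M,M'$, the read-once function $E_k(x_M)\land E_k(x_{M'})$ differs from $E_n$ only on the characteristic vectors of $M$ and $M'$. So each answer excludes at most one of these $\frac12\binom nk$ functions.
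\end{proof}

By Corollary~\ref{c:models}(a), subcube identity queries over $\B_1$ cannot be modeled with polynomially many membership and proper equivalence queries. This solves the first open problem of~\cite{cv}, where all equivalence queries are proper.

For the second example, let
\[
\gamma_k=\bigwedge_{i=1}^k(z_i\lor x_iy_i)\ \land\ \bigvee_{i=1}^k(x_i\lor y_i),
\qquad \B_2=\{0,1,\land\}\cup\{\gamma_k:k\ge1\}.
\]

\begin{theorem}
\label{th:noeq}
Gates over the monotone basis $\B_2$ are identifiable with $O(n^2)$ membership queries. For $n=4k$, read-once functions over $\B_2$ require at least $(2^k-1)/2$ membership and subcube identity queries.
\end{theorem}

\begin{proof}
We identify a gate by finding the clauses of its minimal monotone CNF. Queries to all inputs with at most two zeros reveal the clauses of length at most two. Let $D$ be the set of variables that lie in no clause of length one and in at most one clause of length two. Query the input whose zeros are exactly $D$. If the value is $0$, shrink $D$ greedily to a clause. Output the conjunction of all clauses found.

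It remains to check that a clause $C$ of length at least three is not missed. The CNF of $\gamma_k$ consists of the clauses $z_i\lor x_i$ and $z_i\lor y_i$ and one long clause. So $C$ is what remains of the long clause, and no $x_i$ or $y_i$ was fixed to $1$. No $z_i$ was fixed to $0$, since $z_i\lor x_i$ would then become a clause properly contained in $C$. Each free $z_i$ forms a clause of length one or lies in two clauses of length two. Hence $D$ contains $C$ and no other clause, and the algorithm finds $C$.

For the lower bound, consider $F=\bigwedge_{i=1}^k(u_iv_i\lor u_i'v_i')$. For each $i$, choose one of the two products and substitute it for $z_i$ in $\gamma_k$. Substitute the variables of the other product for $x_i,y_i$. The resulting read-once function differs from $F$ at a single point, where the chosen variables are $1$ and all others are $0$. These $2^k$ points are distinct. Answering according to $F$ forces at least $2^k-1$ membership queries, and by monotonicity a subcube identity query can be replaced with two of them.
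\end{proof}

\subsection{The complexity border for threshold bases}
\label{ss:border}

From now on, $\B$ is any basis of \emph{threshold functions}, that is, indicators of real linear inequalities. Denote by $L(n)$ the number of membership and subcube identity queries needed to identify read-once functions of $n$ variables over $\B$. Let $t(n)\ge1$ be the least integer such that every monotone gate of at most $n$ variables has a point test of size at most $t(n)$, relative to the monotone gates over $\B$.

The phenomenon of Theorem~\ref{th:noeq} does not occur for these bases. The reason is the following lemma, which is proved in the Appendix.

\begin{lemma}[test lemma]
\label{l:test}
Suppose that monotone gates over $\B$ of at most $n$ variables are identifiable with $q$ membership queries. Then every monotone function $F$ of at most $n$ variables has a point test of size $O(n^5+n^3q)$ relative to the monotone read-once functions over $\B$.
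\end{lemma}

\begin{theorem}
\label{th:threshold}
For every basis of threshold functions,
\[
t(n)/2\ \le\ L(n)\ \le\ O\bigl(n^8\,t(n)\bigr).
\]
In particular, $L(n)$ is polynomially bounded iff $t(n)$ is.
\end{theorem}

\begin{proof}
Run an optimal algorithm on a monotone gate, and replace each subcube identity query with two membership queries. This gives a point test for the gate and proves the lower bound.

There are $2^{O(k^2)}$ threshold functions of $k$ variables~\cite{mur}. After constants and unary gates are absorbed, the fan-ins in a read-once formula add up to at most $2n$, and there are $2^{O(n\log n)}$ possible trees. So there are $2^{O(n^2)}$ read-once functions over $\B$. Theorem~\ref{k:halving}, applied to monotone gates, allows us to take $q=O(n^2t(n))$ in Lemma~\ref{l:test}. Monotone read-once functions thus have point tests of size $O(n^5t(n))$. By Theorem~\ref{k:halving} again, they are identifiable with $O(n^7t(n))$ membership queries.

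We pass to general targets by the technique of~\cite{cv}. The target $f$ is non-decreasing or non-increasing in each variable. Keep $Y$ and $f^0$ as in subsection~\ref{ss:main}. The stored edges show the direction of each variable in $Y$. After negating the appropriate variables, all projections of $f$ with variables $Y$ are monotone and read-once over $\B$.

Identify $f^0$. For each point $y$ of its test, ask whether $f$ is constant on the subcube $x_Y=y$. If all answers are ``yes'', all these projections pass the test and equal $f^0$, so $f$ is identified. Otherwise we find $x$ with $f(x)\ne f^0(x_Y)$, enlarge $Y$ and repeat. There are at most $n+1$ rounds.
\end{proof}

The theorem shows that there is no dichotomy between polynomial and exponential complexity.

\begin{cor}
Let $m_1\le m_2\le\cdots$ be positive integers, and let $k(n)$ be the largest $k$ with $\sum_{j\le k}(m_j+1)\le n$. For some basis of monotone threshold functions,
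\[
2^{k(n)-1}\le L(n)\le O\bigl(n^9\,2^{k(n)}\bigr).
\]
For instance, $m_j=j$ gives $L(n)=2^{\Theta(\sqrt n)}$, and $m_j=\lceil2^{\sqrt j}\rceil$ gives $L(n)=n^{\Theta(\log n)}$.
\end{cor}

\begin{proof}
Take disjoint groups of variables and put $\ell_j=m_ju_j+v_{j1}+\cdots+v_{jm_j}-m_j$. This form vanishes on exactly two assignments to group $j$. They are opposite, and we call them \emph{ties}. Let $g_k=1$ iff some of $\ell_1,\ldots,\ell_k$ is non-zero and the first such value is positive. For each of the $2^k$ points $s$ made of ties, obtain $g_{k,s}$ by changing the value at $s$ to $1$. For large $W$, these functions are defined by
\[
\sum_{j\le k}W^{k+1-j}\ell_j\ge1
\qquad\text{and}\qquad
\sum_{j\le k}W^{k+1-j}\ell_j\ge\operatorname{dist}(x,s),
\]
where $\operatorname{dist}$ is the Hamming distance. They are therefore monotone threshold functions. Let $\B$ consist of all of them and the constants. A test for $g_k$ must contain every $s$, so $t(n)\ge2^{k(n)}$.

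Consider a gate of at most $n$ variables. At most $k(n)$ groups are entirely free, and every other group retains at most one tie. A minimal true point either consists of ties, or consists of ties up to some group $j$, a minimal assignment with $\ell_j>0$, and zeros in the later free variables. Now $\ell_j>0$ means that $u_j=1$ and some $v_{ji}=1$. Also, of the entirely fixed groups, at most one can serve as $j$. Hence there are $O(n2^{k(n)})$ minimal true points. The same bound holds for maximal false points, since $\ell_j<0$ means that $u_j=0$ and some $v_{ji}=0$. These points determine the gate among all monotone functions. So $t(n)=O(n2^{k(n)})$, and Theorem~\ref{th:threshold} applies.
\end{proof}

\section{Open problems}

Three questions are suggested by these results.
\begin{enumerate}
\item The gates of Theorem~\ref{th:noeq} become hard to identify if one may substitute the same variable for $x_i$ and $y_i$. Can equivalence queries be removed from Theorem~\ref{th:main} when the class of gates is closed under identification of variables?
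\item Theorem~\ref{th:threshold} bounds the number of queries only. Does polynomial running time also pass from gates to formulae in that setting?
\item What is the smallest possible overhead in Theorem~\ref{th:main}? In particular, do $O(n)$ schemes suffice in Lemma~\ref{l:scheme}?
\end{enumerate}

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

We prove Lemma~\ref{l:test}. Although an alternative function can group the variables in exponentially many ways, we shall find $O(n^3)$ subcubes, depending only on $F$, on one of which it must be a single gate different from $F$.

We may assume that $F$ depends on all its variables. Otherwise, take a test for the function of its essential variables, and extend each point once by zeros and once by ones. By monotonicity, this is a test for $F$. The case of at most one variable is trivial.

We use the tree of $F$ from Theorem~\ref{k:tree}(b). Note that a vertex and a module are always nested or disjoint. The \emph{value} of a module $U$ at a point is the value of $F_U$. For each variable $i$, fix an edge $(d^i,d^i+e_i)$ of $F$, where $e_i$ is the unit vector. Every module containing $i$ changes its value from $0$ to $1$ along this edge.

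Let $P,P'$ be disjoint vertices and $c\in\{0,1\}$. After all variables of $P$ are set to $c$, the function $F$ depends on all variables of the module $P'$ or on none. In the latter case we say that $P$ \emph{silences $P'$ at $c$}.

An internal vertex is \emph{$1$-loose} if its type is not $\land$, and \emph{$0$-loose} if its type is not $\lor$. Let $P$ be $c$-loose, and let $N$ be a maximal module properly contained in $P$. Then
\begin{equation}
\label{e:loose}
F_P=c\quad\text{whenever all variables of $P\setminus N$ equal $c$.}
\end{equation}
To see this, let $c=1$; the other case is dual. If $P$ has type $\lor$, then $P\setminus N$ is a child of $P$, and~\eqref{e:loose} is clear. If $P$ is prime, then $N$ is a child. Failure of~\eqref{e:loose} would make the prime function at $P$ a conjunction of one argument with a function of the others, which is impossible.

\subsection*{Construction of the test}

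The \emph{first part} consists of the edges $(d^i,d^i+e_i)$ and the queries of Corollary~\ref{c:cert}, with each subcube replaced by its lowest and highest points. It has $O(n^5)$ points.

For the \emph{second part}, take any $c$ and any disjoint vertices $P,P'$ such that $P$ is $c$-loose and does not silence $P'$ at $c$. Fix an assignment $b$ outside $P\cup P'$ that turns $F$ into $F_{P'}$ when $P$ has value $c$. For each $N$ as in~\eqref{e:loose}, each $i\in N$ and each $j\in P'$, include the points
\begin{equation}
\label{e:swap}
u=\bigl(d^i\text{ on }N,\ \ c\text{ on }P\setminus N,\ \ d^j+e_j\text{ on }P',\ \ b\bigr),
\qquad u'=u+e_i-e_j.
\end{equation}
By~\eqref{e:loose}, $F(u)=1$ and $F(u')=0$. There are $O(n)$ pairs $(P,N)$, so this part has $O(n^4)$ points.

For the \emph{third part}, take a vertex $v$ and a descendant $w\ne v$. A \emph{side vertex} is a vertex that is not on the path from $v$ to $w$, but whose parent is on this path and differs from $w$. Choose $c\in\{0,1\}$, and either choose a side vertex $P$ with a prime parent or choose none. Define a subcube $Q$ as follows.
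\begin{itemize}
\item The variables outside $v$ are fixed to one chosen context with column $F_v$.
\item Side vertices with a parent of type $\land$ are filled with ones, and those with a parent of type $\lor$ with zeros.
\item If $P$ was chosen, it is filled with $c$. So is every side vertex with a prime parent that $P$ silences at $c$.
\item In $w$ and in each remaining side vertex, the first variable $i$ is left free and the others are fixed as in $d^i$. The value of such a vertex on $Q$ is $x_i$.
\end{itemize}
There are $O(n^3)$ such subcubes. For each of them, run the algorithm for monotone gates on $F|_Q$, for at most $q$ queries, and include the queried points. If it outputs a function different from $F|_Q$, also include a point where they differ. For any $f$ agreeing with $F$ on these points, we obtain:
\begin{equation}
\label{e:probe}
\text{if $f|_Q$ is a monotone gate, then $f|_Q=F|_Q$.}
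\end{equation}
The whole test has $O(n^5+n^3q)$ points.

\subsection*{Correctness of the test}

Suppose that a monotone read-once function $f\ne F$ passes the test. By the first part, $f$ depends on all variables, and all its modules are modules of $F$. In a read-once formula for $f$, a subformula with variable set $M\ne\emptyset$ computes $f_M$ or its negation. Choose a smallest subformula with $f_M\ne F_M$. Then
\[
f_M=\gamma(F_{M_1},\ldots,F_{M_k}),
\]
where the modules $M_1,\ldots,M_k$ partition $M$, $k\ge2$, and $\gamma$ is a gate. As $\gamma$ is a projection of $f_M$ up to renaming, it is a monotone threshold function. Call the sets $M_i$ \emph{blocks}, and give them the weights of the corresponding inputs of $\gamma$. Call a vertex \emph{split} if it is contained in $M$ but not in a block. A split vertex is a union of at least two blocks.

\begin{claim}
\label{cl:silence}
Let $P,P'$ be disjoint split vertices, with $P$ being $c$-loose. If a block $U\subset P$ is at least as heavy as a block $U'\subset P'$, then $P$ silences $P'$ at $c$.
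\end{claim}

\begin{proof}
Otherwise the test contains the points~\eqref{e:swap} for some $N\supseteq U$, $i\in U$ and $j\in U'$. From $u$ to $u'$, the value of $U$ rises and that of $U'$ falls. The other blocks and the variables outside $M$ do not change. Hence $f(u')\ge f(u)$, whereas $F(u')<F(u)$.
\end{proof}

The functions $f_M$ and $F_M$ are monotone, so they differ at a minimal true point or a maximal false point of $F_M$. The construction and the argument are symmetric under exchanging $0$ with $1$ and $\land$ with $\lor$. Assume therefore that $x$ is a minimal true point of $F_M$ with $f_M(x)=0$. By minimality, $x$ is zero on every vertex in $M$ of value $0$, and setting a vertex of value $1$ to zero makes $F_M$ false. In particular, for disjoint vertices in $M$,
\begin{equation}
\label{e:active}
\text{if $P$ has value $c$ and $P'$ has value $1$ at $x$, then $P$ does not silence $P'$ at $c$.}
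\end{equation}
We now select a subcube $Q$ that contradicts~\eqref{e:probe}. Until $Q$ is chosen, all values refer to $x$.

\emph{Choice of the path.} By Claim~\ref{cl:silence} and~\eqref{e:active}, no two $1$-loose split vertices of value $1$ are disjoint. They form a chain, so some variable $j\in M$ with $x_j=1$ belongs to all of them. Let $v$ be the smallest vertex containing $M$. Let $w$ be the largest vertex that contains $j$ and lies in a block. Then $w\ne v$.

The set $M$ is either $v$, or a union of children of $v$ with $v$ of type $\land$ or $\lor$. Thus $M$ is partitioned into $w$ and the side vertices contained in $M$. Call these vertices \emph{parts}. All path vertices in $M$ have value $1$, since they contain $j$. Consequently a side vertex in $M$ has value $1$ if its parent has type $\land$. By minimality, it has value $0$ if its parent has type $\lor$.

A split part of value $1$ does not contain $j$, so it has type $\land$. Its children have value $1$, do not contain $j$ and are not of type $\land$, so none of them is split. Therefore \emph{the function of a split part of value $1$ is the conjunction of the functions of its blocks}.

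\emph{Choice of $P$.} Call a side vertex with a prime parent \emph{exceptional} if it has value $0$ and contains a $0$-loose split vertex, possibly itself. A non-exceptional split side vertex of value $0$ with a prime parent has type $\lor$ and no split children. Its function is therefore the disjunction of the functions of its blocks.

If there are no exceptional vertices, choose no $P$. Otherwise, consider all blocks of $0$-loose split vertices contained in exceptional vertices, and take a heaviest one. It lies in a $0$-loose split vertex $P^*$ inside an exceptional vertex $P$. By Claim~\ref{cl:silence}, $P^*$ silences at $0$ some vertex inside each other exceptional vertex. It follows that $P$ silences at $0$ each other exceptional vertex as a whole.

Let $Q$ be the subcube given by $v$, $w$, this choice of $P$, and $c=0$. All exceptional vertices are filled with zeros in $Q$. Conversely, every part filled with zeros in $Q$ has value $0$ at $x$; for the vertices silenced by $P$, this follows from~\eqref{e:active}.

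\emph{A point of $Q$ with the same block values.} We can now choose $y\in Q$ at which every part has the same value as at $x$. We claim that every block does too. This is clear for a block that is a union of parts. Any other block lies in a split part $z$. If $z$ has value $1$, all its blocks have value $1$ at both points. If $z$ has value $0$, then $x$ is zero on $z$. Moreover, either $y$ is zero on $z$, or $F_z$ is the disjunction of the functions of its blocks. In both cases all blocks of $z$ have value $0$ at both points. Thus
\[
f_M(y)=f_M(x)=0,\qquad F_M(y)=F_M(x)=1.
\]

\emph{The contradiction.} All free variables of $Q$ lie in $M$, and no block contains two of them. Indeed, one of the two would lie in a side vertex $z$ with a prime parent, and the other outside $z$. A module containing both must contain that parent, which lies in no block by the choice of $w$. Hence $f|_Q$ is a constant or a projection of $\gamma$. By~\eqref{e:probe}, $f|_Q=F|_Q$.

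In the context that $Q$ assigns to $X\setminus M$, the column of $F$ is $F_M$. So $F(y)=1$, and by minimality of $x$, changing the free variable of $w$ to $0$ makes $F$ false. Thus $f$ is non-constant on $Q$, and its column in this context is $f_M$. We obtain $f(y)=f_M(y)=0\ne F(y)$, contrary to $f|_Q=F|_Q$. This proves Lemma~\ref{l:test}.\qed

\end{document}
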